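# A Higman Theorem for ATL under Imperfect Information and Perfect Recall Holds Exactly on Connected Frames without Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of perfect recall strategies can be specified by a finite game structure and the ATL formula $\langle\!\langle A\rangle\!\rangle\Box ok$, when the observations are fixed and actions may carry auxiliary components. The observations are given by a *frame*: one equivalence relation per agent on a finite set of signals, with at least one agent not blind. Every set specified in this way is effectively closed. We prove, for any number of agents, that the converse holds exactly when the frame is *connected* and has *no secret*. Both conditions can be tested in polynomial time. On these frames, reachability, Büchi and co-Büchi objectives specify exactly the $\Sigma^0_1$, $\Sigma^1_1$ and $\Sigma^1_2$ sets. The absence of secrets alone characterizes the frames on which every computable strategy profile can be forced.

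## 1. Introduction

Alternating-time temporal logic (ATL) [1] expresses what teams of agents can achieve. For instance, $\langle\!\langle A\rangle\!\rangle\Box ok$ says that the team $A$ has strategies which keep a system in $ok$-states forever. The system is a finite *concurrent game structure* (CGS). Under *imperfect information*, each agent sees the states only up to an equivalence relation. Under *perfect recall*, its strategy may use everything it has seen.

The existence of such strategies is undecidable. This goes back to Peterson and Reif [15] and to Pnueli and Rosner [16], and Dima and Ţiplea [7] gave a direct proof for ATL. Much of the other work concerns decidable cases, chiefly those in which the agents are ordered by their information [3, 4, 9]. Dima and Ţiplea close with two comments. They note that the strategies in their reduction are primitive recursive, and they ask for an analysis of the equivalence relations, which carry information from one play to another.

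A reduction shows that the existence of winning strategies is hard to decide. It does not tell us what a finite structure can *require* of the agents. Can it force an arbitrary computable behaviour at every history? Can it impose a condition that compares different plays, such as non-interference? Which equivalence relations make this possible?

In this paper we answer these questions. We fix a *frame*, that is, one equivalence relation per agent on a finite set of signals, with at least one agent not blind. The environment may send the signals in any order. A set of strategy profiles is *definable* if it is obtained from the winning profiles of a finite CGS by erasing auxiliary components of the actions. No agents and no signals may be added. We prove the following.

- Every computable profile can be forced by a safety objective if and only if the frame has no *secret*. Roughly, a secret is a signal which some agents recognize exactly, inside a larger event which they also recognize and within which the others see no difference.
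- Every effectively closed set is definable by a safety objective if and only if the frame has no secret and is *connected*, meaning that nothing about a signal is common knowledge. Each profile of the set then extends to exactly one winning profile.
- On connected frames without secrets, reachability, safety, Büchi and co-Büchi objectives define exactly the $\Sigma^0_1$, $\Pi^0_1$, $\Sigma^1_1$ and $\Sigma^1_2$ sets, respectively.

The frame used in [7], with two agents and three joint observations, satisfies both conditions. There are also frames which have a secret although model checking over them is undecidable, so the boundary found here differs from the boundary of decidability.

The closest earlier results on games are those of Janin [13], who encoded tiling problems to obtain arithmetical and analytical hardness, and of Berwanger and van den Bogaard [5], who characterized the context-sensitive languages by the decisions forced in two-player consensus games. The first concerns the existence of a solution. In the second, the observations are designed together with the game.

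Our statement is modelled on Higman's embedding theorem for groups [11], on finite axiomatizability with additional predicates [6], and on the simulation theorems of symbolic dynamics [12]. It is closest to the self-simulable groups of Barbieri, Sablik and Salo [2], from which we take the idea of giving each point its own infinite workspace. Claim 2 combines the simulation of [7] with Hanf's use of an infinite input [10]. The main new step is Claim 4, which forces every agent to repeat truthfully what it has seen.

## 2. Game Structures over a Frame

We write $\lambda$ for the empty word and $A=\{1,\dots,k\}$ for the team.

**Frames.** A *frame* $F=(\Sigma,(\sim_i)_{i\in A})$ consists of a finite set of *signals* and an equivalence relation on it for each agent. Let $O_i$ be the set of classes of $\sim_i$. The *view* $[w]_i\in O_i^*$ of $w\in\Sigma^*$ is obtained by replacing each letter with its class, and $w\sim_i w'$ means $[w]_i=[w']_i$.

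An agent *splits* a set of signals if it distinguishes two of its elements. It is *blind* if it does not split $\Sigma$. We always assume that some agent is not blind. (Otherwise profiles are infinite words, and only $\omega$-regular sets are definable.)

The *join* of a non-empty set of agents is the least equivalence relation containing theirs. The frame is *connected* if the join of $A$ has only one class.

A *secret* is a pair $C\subsetneq D$ of subsets of $\Sigma$ such that every agent is of one of the following kinds, and at least one is of the first kind:

- an *insider*, for which $C$ is a class and $D$ is a union of classes;
- an *outsider*, which does not split $D$.

In particular, no agent splits $C$.

**Remark 1.** Secrets can be found in polynomial time. Given a class $C$ which nobody splits, the insiders must be the agents having $C$ as a class. A suitable $D$ exists if and only if their join has another class $C'$ such that no other agent splits $C\cup C'$.

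For two agents, consider the bipartite graph on $O_1$ and $O_2$ in which intersecting classes are adjacent. The frame is connected and has no secret if and only if this graph is connected and no two leaves have a common neighbour. The frame of [7] gives a path with three edges, and two independent private bits give a cycle with four edges. Both qualify.

Adding a public bit to the two private bits destroys connectedness but creates no secret. Adding instead a third agent, who sees both bits and one more, creates a secret.

**Structures and strategies.** A *CGS over $F$* has the agents of $A$ and one further agent, the environment, whose actions are the signals. Its states form a finite set $Q\times\Sigma$. One state is initial, and some states are labelled $ok$. Each $i\in A$ has a finite set $Act_i$ of actions, available at every state. Transitions are deterministic, and the second component of the new state is the signal chosen by the environment. Agent $i$ cannot distinguish $(q,x)$ from $(q',x')$ exactly when $x\sim_i x'$.

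A perfect recall strategy from the initial state is thus a function $\sigma_i:O_i^*\to Act_i$. A *profile* is a tuple $\sigma=(\sigma_i)_{i\in A}$, and we put $\sigma(w)=(\sigma_i([w]_i))_{i\in A}$. It is *winning* for an objective $\varphi$ if all its outcomes satisfy $\varphi$. So $\langle\!\langle A\rangle\!\rangle\varphi$ holds at the initial state if and only if a winning profile exists.

**Definable sets.** Let $\mathcal X$ be a set of profiles with action sets $X_i$. It is *$\varphi$-definable over $F$* if there is a CGS over $F$, with action sets $X_i\times Y_i$, whose winning profiles for $\varphi$ project onto $\mathcal X$. The definition is *faithful* if each $\sigma\in\mathcal X$ has exactly one winning extension, and this extension is uniformly computable from $\sigma$.

A set of profiles, or of infinite words, is *effectively open* ($\Sigma^0_1$) if some oracle machine halts exactly on its members. It is *effectively closed* ($\Pi^0_1$) if its complement is effectively open. By compactness, computable images of effectively closed sets are effectively closed.

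We use the following standard normal forms [14], in which $T$ is a binary tree uniformly decidable from its arguments.

- The $\Sigma^1_1$ sets are those of the form $\{\sigma : T(\sigma)$ has a path with infinitely many 1s$\}$.
- The $\Sigma^1_2$ sets are those of the form $\{\sigma :$ for some $x\in\{0,1\}^\omega$, $T(\sigma,x)$ has no such path$\}$.

**Tracks and rules.** A *track* of agent $i$ is a labelling of $O_i^*$ by a finite alphabet, used as an auxiliary component of its actions. The *trace* of $w=x_1\cdots x_n$ is
$$\sigma(\lambda)\,x_1\,\sigma(x_1)\cdots x_n\,\sigma(w),$$
with the tracks included. A *rule* is a regular language which must contain the trace of every $w$.

**Remark 2.** Finitely many tracks and rules give a CGS over $F$. Its states run deterministic automata for the rules, and are labelled $ok$ as long as no rule has been broken. The profiles winning for $\Box ok$ are exactly the solutions of the rules.

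By convention, every label to which we assign no role must be blank. The places concerned will always be recognizable by a finite automaton, so this convention consists of further rules.

## 3. Definability of the Effectively Closed Sets

Until we turn to the converse, $F$ has no secret and we are in one of two cases:

- **(I)** $\mathcal X$ consists of one computable profile;
- **(II)** $\mathcal X$ is effectively closed and $F$ is connected.

We construct a faithful $\Box ok$-definition of $\mathcal X$.

**The intuition.** Two agents can be forced to run a Turing machine. We use it to check an infinite list, whose entries have the form "after the signals $v$, the actions are $\tau(v)$", and which must describe a profile $\tau\in\mathcal X$.

The difficulty is to make the agents act according to the list. The entry for a history $w$ appears long after $w$ has been played, and a finite automaton has forgotten $w$ by then. We therefore make each agent recite its view of $w$ alongside the entries. The automaton can then recognize the right entry letter by letter. Most of the proof shows that the recitation can be forced to be truthful.

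**Preparing the frame.** We may assume that the join of any non-empty set of agents is again the relation of an agent. Indeed, a track for the join is simulated by one track for each member, with the rule that these tracks agree at every $w$. Changing one letter at a time shows that their common value depends only on the view of the join.

This creates no secret. If a join is an insider, then its members split $D$ and are insiders too, so the secret was already present. In case (II) we now have a blind agent, the join of $A$.

A *module* is a set $D\subseteq\Sigma$ which is split by some agent and is a union of classes for every agent that splits it. Its *cells* are the classes, inside $D$, of the join of the agents that split it. For example, $\Sigma$ is a module.

A *crossing*, with agents $j$ and $l$, is a triple of signals such that
$$a\sim_j b\sim_l c,\qquad a\not\sim_l b,\qquad b\not\sim_j c .$$

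**Claim 1.** *Every cell of every module contains a crossing.*

*Proof.* We first show that every module $D$ contains one. Suppose not. Among $D$ and the classes contained in $D$, choose a minimal set $D'$ which is split by some agent.

The set $D'$ is a module. This is clear if $D'=D$. Otherwise $D'$ is a class of some agent $j$. Let $l$ split $D'$, and let $E$ be a class of $l$ meeting $D'$. Then $E\subseteq D$ and $D'\not\subseteq E$. If $E\not\subseteq D'$, any $a\in D'\setminus E$, $b\in D'\cap E$ and $c\in E\setminus D'$ form a crossing. Hence $E\subseteq D'$.

By minimality, nobody splits a class properly contained in $D'$. So all agents that split $D'$ partition it in the same way. Any of their classes in $D'$ forms a secret with $D'$, a contradiction.

Now let $C\ne D$ be a cell of $D$. Some agent splits $C$, since otherwise $(C,D)$ is a secret. Every such agent splits $D$, and so has $C$ as a union of classes. Thus $C$ is a module, and it contains a crossing. ∎

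**Construction of the game structure.** There are five steps.

*Step 1: tapes.* Fix a crossing $(a,b,c)$ with agents $j,l$. Choose words $y,y'$ of equal length which every non-blind agent distinguishes, by concatenating one suitable pair of letters per agent. Put
$$\alpha=ay,\qquad \beta=by,\qquad \gamma=cy,\qquad \rho=ay',$$
and let $m$ be their common length.

For a non-blind agent $i$, the view $[w\rho\alpha^q]_i$ determines $[w]_i$ and $q$, as one sees by reading blocks of length $m$ from the right. A track can therefore store an arbitrary infinite word for each view $[w]_i$, with its $q$-th letter at $[w\rho\alpha^q]_i$. We call such a track $Z$ a *tape*, and write $Z(w)$ for this word. Along $w\rho\alpha^\omega$, a rule reads the trace of $w$ and then the tapes of all agents at $w$, in parallel.

Agents $j$ and $l$ distinguish $\rho$, $\gamma$ and $\alpha$ pairwise. For each of them, the view of $w\rho\gamma^p\alpha^q$ therefore determines the view of $w$ and the pair $(p,q)$. We call it the agent's *node $(p,q)$ above $w$*.

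**Claim 2.** *Let $\mathcal C$ be an effectively closed set of infinite words, let $Z$ be a tape of $j$, and let $R$ be $\Sigma^*$ or $\{\lambda\}$. There are tracks and rules which imply $Z(w)\in\mathcal C$ for all $w\in R$. If $Z(w)$ is the same word $z\in\mathcal C$ for all $w\in R$, they have exactly one solution, and it is computable from $z$.*

*Proof.* Take a deterministic machine with a one-way infinite tape which, started on $z$, halts if and only if $z\notin\mathcal C$. Let $s(p,q)$ describe square $q$ at time $p$, including the state if the head is there, and let $s(p,-1)$ be an end marker.

Agents $j$ and $l$ each get a track. The intended label of the node $(p,q)$ is the triple $(s(p,q-1),s(p,q),s(p,q+1))$. For $w\in R$ we impose the following rules.

- (a) At $w\rho\gamma^p\alpha^q$, the two agents display the same triple, and it contains no halting state.
- (b) If $q=0$, this triple begins with the end marker. If $q>0$, it overlaps correctly with the triple at $(p,q-1)$, displayed one block earlier.
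- (c) If $p=0$, its middle entry is square $q$ of the initial configuration on $Z(w)$.
- (d) At $w\rho\gamma^p\beta\alpha^q$, agent $l$ is at its node $(p+1,q)$, while one block earlier $j$ was at its node $(p,q)$. The middle entry of $l$ must result from that triple of $j$ by the local transition rule of the machine.

Induction on $p$ shows that these rules force the intended labels for the run on $Z(w)$. By (a), that run does not halt. If all the words $Z(w)$ equal $z\in\mathcal C$, the intended labels do not depend on $w$, so they form a solution. ∎

*Step 2: the list.* Fix a computable enumeration $v_0,v_1,\dots$ of $\Sigma^*$ in which every word occurs infinitely often. For a profile $\tau$ put
$$z(\tau)=\langle\tau(v_0)\rangle\,v_0\,\langle\tau(v_1)\rangle\,v_1\cdots .$$
Each factor $\langle\tau(v)\rangle v$ is a *slot*. Its *header* $\langle\tau(v)\rangle$ is a single letter outside $\Sigma$, and its *body* is $v$. The set $\mathcal C=\{z(\tau):\tau\in\mathcal X\}$ is effectively closed.

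In case (I), apply Claim 2 with $R=\Sigma^*$.

In case (II), apply it with $R=\{\lambda\}$. Give the blind agent a track whose value at time $t$ must depend only on $\lfloor t/m\rfloor$. Require the track $Z$ to agree with it at all words $w\rho\alpha^q$. Then $Z(w)$ is $Z(\lambda)$ without its first $\lfloor |w|/m\rfloor$ letters.

In both cases we have obtained:

$(*)$ *There is $\tau\in\mathcal X$ such that each $Z(w)$ is a suffix of $z(\tau)$, depending only on $|w|$.*

We ignore everything before the first header of $Z(w)$. The remaining rules treat each length $n=|w|$ and each slot separately. A *register* is a tape, viewed within one slot. A *slot rule* says that, whenever the trace of $w$ lies in a given regular language, the slot and the registers at $w$, read in parallel, lie in another given regular language. It is a rule in the sense of Section 2, checked when the next header is reached.

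*Step 3: pointers.* Let $D$ be a module, and let $J$ be the set of agents that split it. In each cell $C$ choose a crossing $(a_C,b_C,c_C)$. Its agents $j_C,l_C$ belong to $J$.

For $w\in\Sigma^n$, let $p_1<\dots<p_r$ be the *$D$-positions*, those which carry a letter of $D$. Let $C_1,\dots,C_r$ be the cells of these letters. For $0\le t\le r$, obtain $w_t$ from $w$ by writing $c_{C_s}$ at $p_s$ for $s\le t$, and $a_{C_s}$ at $p_s$ for $s>t$. For $t\ge1$, obtain $w_t'$ from $w_t$ by writing $b_{C_t}$ at $p_t$. With $j_t=j_{C_t}$ and $l_t=l_{C_t}$, we have
$$w_{t-1}\ \sim_{j_t}\ w'_t\ \sim_{l_t}\ w_t. \tag{1}$$

We use this chain in two situations. In the first, all positions of the body are called *admissible*. In the second, the body has length $n$, some register already displays the positions $p_1,\dots,p_r$, and these are the admissible ones.

**Claim 3.** *In both situations there are registers $M_i,M_i'$ for $i\in J$, and slot rules for them with exactly one solution. In this solution, for all $w$ and $t$, the register $M_{j_t}$ at $w'_t$ marks just the $t$-th admissible position, or nothing if there is no such position.*

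*Proof.* A finite automaton recognizes the words of the forms $w_t$ and $w'_t$. It also finds the cells next to the place where the letters $c_C$ end, and hence the agents concerned. We may thus impose the following rules when $r\ge 1$.

- At $w_0$, the register $M_{j_1}$ marks the first admissible position, if any.
- At $w'_t$, we have $M'_{l_t}=M_{j_t}$.
- At $w_t$, for $0<t<r$, the register $M_{j_{t+1}}$ marks the admissible position following the mark of $M'_{l_t}$, if both exist, and nothing otherwise.

By (1) and induction, these rules force the stated value in $M_{j_t}$ and $M'_{l_t}$ at $w'_t$. At all other views the registers are blank.

We must check that no register is assigned two values at one view. The view of an agent in $J$ determines the $D$-positions and their cells. So consider two words $w'_t$ and $\tilde w'_s$ which share these data, with $t<s$. If $j_t=j_s$, this agent distinguishes them at $p_t$, where they carry $b_{C_t}$ and $c_{C_t}$. If $l_t=l_s$, this agent distinguishes them at $p_s$, where they carry $a_{C_s}$ and $b_{C_s}$. Hence the assignment is consistent. ∎

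Say that a slot *fits* if its body has length $n$. Give every non-blind agent a flag, written at the header, and require all these flags to agree at every $w$. Apply Claim 3 to $D=\Sigma$, with all positions admissible. At $w'_n$, require the flag to be set exactly when $M_{j_n}$ marks the last position of the body. For $n=0$, require it to be set exactly when the body is empty.

The common flag does not change when a letter of $w$ is changed within its cell. It is therefore the same at $w$ as at $w'_n$. So, at every $w$, the flag is set if and only if the slot fits. All further rules apply only to slots that fit.

*Step 4: recitation.* Let $f$ be a function from $\Sigma$ to a finite set, constant on the classes of a non-blind agent $i$, and extend it letter by letter to words. We say that $i$ *recites* $f$ if some finite system of registers and slot rules has exactly one solution for each $n$, and in this solution a designated register of $i$ holds $f(w)$ at every $w\in\Sigma^n$.

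**Claim 4.** *Every non-blind agent $i$ recites the function $x\mapsto[x]_i$.*

*Proof.* An agent recites the constant functions, pairs of functions that it recites, and relabellings of such functions. Since $\Sigma$ has finitely many partitions, each non-blind agent $i$ recites a finest function $f_i$. Suppose that some fibre $D$ of some $f_i$ is split by $i$.

*Every $f_h$ is constant on $D$.* Otherwise there are $x,x'\in D$ with $f_h(x)\ne f_h(x')$. We may take $x\not\sim_i x'$, replacing one of them by a letter of $D$ from another class of $i$ if necessary. Choose a set $S$ of representatives for the classes of $i$, with $x,x'\in S$. On the words of $S^*$, require a new register of $i$ to equal the register in which $h$ recites $f_h$. Every view of $i$ comes from exactly one word of $S^*$. So $i$ recites a function separating $x$ from $x'$, contrary to the choice of $f_i$.

*The set $D$ is a module.* Let $h$ split $D$, and let $D'$ be the fibre of $f_h$ containing $D$. The previous paragraph, applied to $h$ and $D'$, shows that $f_i$ is constant on $D'$. Hence $D'=D$, and $D$ is a union of classes of $h$.

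Let $J$ be the set of agents that split $D$. The register for $f_i$ displays the $D$-positions. We will find an agent of $J$ which recites a function that is not constant on $D$, and this will be a contradiction.

*Case 1: no two agents of $J$ have a join for which $D$ is one class.* Then $J$ is closed under joins. The join $g$ of $J$ belongs to $J$, and $D$ has at least two cells.

Apply Claim 3 to $D$, with the $D$-positions admissible. Give $g$ a register which must hold $*$ outside the $D$-positions. At $w'_t$, require it to hold the name of $C_t$ at the position marked by $M_{j_t}$. That position is $p_t$, and $w\sim_g w'_t$ for all $t$. So $g$ recites the function which sends each letter of $D$ to its cell and every other letter to $*$.

*Case 2: $D$ is one class of the join of two agents $g,h\in J$.* Form the bipartite multigraph whose vertices are the classes of $g$ and of $h$ in $D$, and whose edges are the letters of $D$. It is connected and has at least two vertices on each side. A spanning tree therefore contains a path with three edges $x_0,x,x_1$, where $x_0\sim_g x\sim_h x_1$.

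Deleting $x$ leaves a spanning forest $H$ with two trees. Number them 0 and 1, so that they contain $x_0$ and $x_1$ respectively. Give $g$ and $h$ registers $T_g$ and $T_h$. Each is intended to hold, at every $D$-position, the number of the tree containing the agent's observation, and $*$ elsewhere. Impose three rules.

1. If all the letters of $w$ from $D$ lie in $H$, then $T_g=T_h$.
2. If they all equal $x_0$, then $T_g$ holds 0 at the $D$-positions and $*$ elsewhere.
3. Suppose that exactly one of them is $x$ and the others are $x_0$ or $x_1$. Then $T_h$ is obtained from $T_g$ by changing exactly one 0 into 1, and the changed position has the same context as $x$ has in $w$.

Here the *context* consists of the contents of the preceding and following $D$-positions, with $x_0$ read as 0, $x_1$ read as 1, and a special value for a missing position. There are nine contexts, so rule 3 is a finite family of slot rules. The intended values satisfy all three rules.

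Conversely, take any solution. Fix the $D$-positions $p_1<\dots<p_r$ and the letters at all other positions. For $P\subseteq\{p_1,\dots,p_r\}$, consider the word with $x_1$ on $P$ and $x_0$ on the remaining $D$-positions. By rule 1, the two registers have a common value there.

Rule 3, applied with $x$ at $p\notin P$, compares the values for $P$ and for $P\cup\{p\}$. Together with rule 2, it shows that the value for $P$ encodes a set $T(P)$ of $D$-positions, that $T$ is monotone, and that $|T(P)|=|P|$.

The context condition gives $T(\{p_1\})=\{p_1\}$. Suppose $T(\{p_t\})=\{p_t\}$ and $t<r$. The position added in passing to $T(\{p_t,p_{t+1}\})$ is preceded by a 1, so it is $p_{t+1}$. The position removed in passing from there to $T(\{p_{t+1}\})$ is followed by a 1, so it is $p_t$. Thus $T$ fixes all singletons, and by monotonicity and cardinality it fixes every $P$.

Finally, by rule 1, the common value is unchanged when one letter of $H$ is replaced by an adjacent edge of $H$. Such replacements lead from any word whose letters from $D$ lie in $H$ to a word of the kind just considered. Since $H$ is spanning, these words cover all views of $g$ and of $h$. So the solution is the intended one, and $g$ recites a function separating $x_0$ from $x_1$. ∎

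*Step 5: comparison.* Add the systems of Claim 4 for all non-blind agents, and one last slot rule:

> If the slot fits, and its body $v$ is such that every non-blind agent $i$ recites $[v]_i$, then its header lists the actions played at $w$, with the tracks erased.

**Correctness of the construction.** Take a solution of all the rules. Let $\sigma$ be its projection, and let $\tau\in\mathcal X$ be given by $(*)$. For any $w$, the word $Z(w)$ contains a complete slot with body $w$. This slot fits, and by Claim 4 the last rule applies to it. Hence $\sigma(w)=\tau(w)$. So $\sigma=\tau\in\mathcal X$.

Now let $\sigma\in\mathcal X$, and use the list $z(\sigma)$. Claim 2 satisfies the rules of Step 2. Claims 3 and 4 satisfy those of Steps 3 and 4, independently for each length and each slot. The last rule applies only when $v\sim_i w$ for every agent $i$. In that case $\sigma(v)=\sigma(w)$, so it holds as well.

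Any solution projecting to $\sigma$ must use the list $z(\sigma)$, and the list determines all other tracks computably. The definition is therefore faithful.

**The converse.** For any CGS over $F$ and any $\omega$-regular objective, there is a deterministic parity automaton which reads the infinite trace of a play and accepts exactly when the objective holds.

**Claim 5.** *If $F$ has a secret, there is a computable profile $\sigma$ such that $\{\sigma\}$ is not definable by any $\omega$-regular objective.*

*Proof.* Let $(C,D)$ be a secret and put $E=D\setminus C$. Fix an insider $i$ and one of its classes $o\subseteq E$. Let $\sigma_i$ be 1 on the views of the form $C^p\,o\,C^q\,o\,C^p$, and 0 elsewhere. The other agents have one action.

Suppose that $\{\sigma\}$ is definable, and let $\hat\sigma$ be a winning extension. For $0\le p\le n$, put $W_p=C^pEC^{n-p}\subseteq\Sigma^{n+1}$. The *type* of $p$ is the set of pairs $(e,s)$ such that $e\in E$ and, on some word of $C^peC^{n-p}$, the automaton is in state $s$ just before reading the actions at that word. The number of types is bounded independently of $n$. For large $n$ there are thus $p\ne p'$ with the same type.

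For every insider $h$, every $e\in E$ and every $u\in O_h^*$, replace the action of $h$ at $C^{p'}[e]_hC^{n-p'}u$ with its action at $C^{p}[e]_hC^{n-p}u$. The insiders recognize $W_{p'}$, so plays which do not begin in $W_{p'}$ are unchanged.

Consider a play $w'v$ with $w'\in W_{p'}$. Choose $w\in W_p$ with the same pair $(e,s)$. From $w'$ onwards, the insiders act as they did along $wv$. So do the outsiders, who do not distinguish $w$ from $w'$. The two runs of the automaton have the same tail, and the play is accepted.

The new profile is therefore winning. Its projection gives agent $i$ the action 1 at $C^{p'}oC^{n-p'}oC^p$, so it differs from $\sigma$. ∎

**Claim 6.** *If $F$ is not connected, some effectively closed set is not definable by any $\omega$-regular objective.*

*Proof.* Let $K\ne\Sigma$ be a class of the join of $A$. Take classes $o\subseteq K$ and $o'\subseteq\Sigma\setminus K$ of agent 1, and give this agent two actions. Let $\mathcal X$ consist of the profiles with $\sigma_1(ou)=\sigma_1(o'u)$ for all $u$.

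Suppose that $\mathcal X$ is definable. Then there are two winning profiles which have the same actions at $\lambda$, and whose projections differ at some $ou$. Follow the first if the first signal lies in $K$, and the second otherwise. Every agent can do this. The resulting profile is winning, but its projection is not in $\mathcal X$. ∎

**Other objectives.** The safety case determines the rest.

**Claim 7.** *Let $F$ be connected and without secrets. The sets definable by $\Diamond ok$, $\Box ok$, $\Box\Diamond ok$ and $\Diamond\Box ok$ are exactly the $\Sigma^0_1$, $\Pi^0_1$, $\Sigma^1_1$ and $\Sigma^1_2$ sets, respectively.*

*Proof.* The sets of winning profiles are respectively $\Sigma^0_1$, $\Pi^0_1$, $\Pi^0_2$ and $\Pi^1_1$, the first and third by König's lemma. Projection gives the four upper bounds. The lower bound for $\Box ok$ has been proved.

*Büchi.* Let $\mathcal X$ be $\Sigma^1_1$, given by $T(\sigma)$. Add a binary track, and require that it depend only on time and spell a path of $T(\sigma)$. This condition is effectively closed, so it can be imposed by rules. Label a state $ok$ if no rule has been broken and the last value of the track was 1. Then $\Box\Diamond ok$ defines $\mathcal X$.

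*Co-Büchi.* Let $\mathcal X$ be $\Sigma^1_2$, given by $T(\sigma,x)$. Identify two observations of a non-blind agent with 0 and 1. Give this agent a track which spells $x$ as a function of time. Give it another which marks exactly the views that lie in $T(\sigma,x)$ and end in 1. These conditions are effectively closed. Label a state $ok$ if no rule has been broken and the last view was unmarked. Then $\Diamond\Box ok$ defines $\mathcal X$.

*Reachability.* Let $\mathcal X$ be effectively open, and let $\mathcal X_N$ consist of the profiles on which its machine halts within $N$ steps. Add a binary tape $Y$ of $j$. Impose by rules $\mathcal R$ the effectively closed condition that, for every $N$, if letter $N$ of $Y(\lambda)$ is 1 then $\sigma\in\mathcal X_N$. By compactness, the $N$-th implication already follows from $\mathcal R$ on the words up to some length $d(N)$. A suitable $d(N)$ can be found by search.

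Take a machine which looks for the first 1 in $Y(\lambda)$, say at $N$, runs for at least $d(N)$ further steps, and halts on its first square. Add rules (a)–(d) of Claim 2 for this machine and $R=\{\lambda\}$, but allow halting states. Give the blind agent a bit *stop*. On a prefix of $\rho\gamma^\omega$, allow *stop* to be set only after a halting state has appeared as the middle entry of a node $(p,0)$. Label a state $ok$ if *stop* has just been set and no rule has been broken.

Every $\sigma\in\mathcal X$ has an extension winning for $\Diamond ok$. Conversely, take a winning profile, and let $t$ be the least length of a word whose trace leads to $ok$. Every play reaches $ok$, and none does so earlier, so all rules hold on all words of length at most $t$. The middle entry at $(p,q)$ is forced by rules (a)–(d) on words no longer than $\rho\gamma^p\alpha^q$. Hence the machine really halts within $t$ steps. It has found a 1 at some $N$ with $d(N)\le t$, and so $\sigma\in\mathcal X_N$. ∎

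Together, these claims prove our main result.

**Theorem 1.** *Let $F$ be a frame, with any number of agents and at least one of them not blind.*

1. *The set $\{\sigma\}$ is $\Box ok$-definable over $F$ for every computable profile $\sigma$ if and only if $F$ has no secret.*
2. *Every effectively closed set of profiles is $\Box ok$-definable over $F$ if and only if $F$ is connected and has no secret.*
3. *If $F$ is connected and has no secret, then $\Diamond ok$, $\Box ok$, $\Box\Diamond ok$ and $\Diamond\Box ok$ define over $F$ exactly the $\Sigma^0_1$, $\Pi^0_1$, $\Sigma^1_1$ and $\Sigma^1_2$ sets, respectively.*

*In 1 and 2, when the condition on $F$ holds, the definitions can be taken faithful. When it fails, some set of the stated kind is not definable by any $\omega$-regular objective.*

**Corollary 1.** *For every frame, adding one agent who observes only a fresh private bit makes every effectively closed condition on the original agents' strategies $\Box ok$-definable.*

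*Proof.* The signals become $\Sigma\times\{0,1\}$, and the original agents ignore the bit. The new frame is connected. The new agent splits every class of every original agent, and a non-blind original agent splits both classes of the new one. So there is no secret, and Theorem 1 applies. ∎

**Remark 3.** Many requirements which are not properties of single plays of a finite system are effectively closed. Examples are:

- equality of the strategies of two agents;
- independence of an output from a confidential input;
- safety in an infinite-state system with computable transitions and a decidable set of safe states;
- invariants involving nested or common knowledge, evaluated synchronously over the outcomes of the profile.

On a connected frame without secrets, each of these has the same solutions, up to auxiliary actions, as $\Box ok$ on a finite CGS. Likewise, every $\exists^*\forall^*$ HyperLTL requirement is $\Sigma^1_2$, and so is $\Diamond\Box ok$-definable on such a frame. For strategies with unrestricted memory, this is a converse to the encoding of distributed synthesis into HyperLTL in [8].

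## 4. Conclusions

Over the three signals used in [7], any computable profile is the projection of the unique winning profile of a finite safety game. So primitive recursive strategies, which suffice in that reduction, do not suffice in general, even when a computable solution exists. For an arbitrary frame, only two things can prevent safety games from defining all effectively closed sets. A public signal lets winning profiles be cut and recombined, and a secret lets the insiders misreport their past.

Our auxiliary tracks use unbounded memory even when the projected profile is finite-state, so the theorem does not describe the projections of finite-state winning profiles. We leave that question open. We also leave open the exact description of the definable sets on the remaining frames, and the case in which an automaton restricts the order of the signals.
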